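# The price of convexity in proofs by picture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "proof by picture" method of Zuckerberg (2016) places a point in the convex hull of $\mathcal F\subseteq\{0,1\}^n$ by drawing $n$ sets whose measures are its coordinates. We ask what is lost if the sets must be convex and are measured by volume. For down-closed $\mathcal F$, scaling the point down by a factor $O(\log^2 n)$ always suffices, even on the line. We show that in the worst case a factor $\Omega(\log^2 n)$ is needed in every dimension up to $n^{1/20}$, and a factor $(\log n)^{1/60}$ is needed when the dimension is unrestricted.

*Keywords:* Integer programming, Proof by picture, Convex hull, Packing, Isoperimetry

## 1. Introduction

Zuckerberg [15] (Theorem 7) showed that $x$ lies in $Conv(\mathcal F)$ if one can draw sets $S_1,\dots,S_n$ of measures $x_1,\dots,x_n$ that overlap only in the patterns allowed by $\mathcal F$. Finite unions of intervals always suffice ([5], Theorem 4), and the method is developed further in [2]. The shapes one would like to draw, however, are convex: intervals, rectangles, sectors of a disc. How much of the convex hull can be reached with these, and does it help to draw in more dimensions?

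If the measure is arbitrary then nothing is lost, since the atoms can be placed at the vertices of a convex polygon. We therefore measure by volume. Some loss is then unavoidable. By Grünbaum's inequality [4], three convex sets that each fill $2/3$ of a convex body all contain its centroid, so they cannot depict the constraint $y_1+y_2+y_3\le2$ at $x=(\frac23,\frac23,\frac23)$. For packing problems, that is, for down-closed $\mathcal F$, the natural question is how large $\lambda$ must be for $x/\lambda$ to have a convex picture. This is the best integrality gap that convex pictures can certify for a formulation that is in fact exact.

The closest earlier work is one-dimensional. Superperfect graphs ([3], Chapter 9) have stable set polytopes that can be drawn with one interval per set, and by [7] the rational points of a matroid polytope can be drawn with one arc of a circle per set. In higher dimensions the intersection patterns of convex sets are well studied [13], but we know of no work on the loss when their volumes are prescribed.

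A routine covering argument gives $\lambda=O(\log^2n)$ on the line (Theorem 5), and for particular problems extra dimensions do help (Example 4). Our main result is that in the worst case they gain only a constant factor: $\lambda=\Omega(\log^2n)$ is necessary in every dimension up to $n^{1/20}$ (Theorem 8). By a different argument, $\lambda>(\log n)^{1/60}$ is necessary in the worst case whatever the dimension (Theorem 10). We do not determine the correct exponent in dimensions above $n^{1/20}$.

## 2. Convex pictures and binary packing problems

We begin by fixing terminology. The symbol $\log$ denotes the logarithm to base 2.

**Definition 1.**

1. We identify $y\in\{0,1\}^n$ with $\{i:y_i=1\}$. A nonempty $\mathcal F\subseteq\{0,1\}^n$ is "down-closed" if it contains every subset of each of its members.
2. A "canvas" of dimension $d$ is a nonempty bounded open set $U\subseteq R^d$. We write $\xi(S)=\mathrm{vol}(S)/\mathrm{vol}(U)$. A "convex body" is a convex canvas.
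3. Measurable sets $S_1,\dots,S_n\subseteq U$ are a "picture" of $x$ for $\mathcal F$ if $\xi(S_i)=x_i$ for all $i$, and $\{i:z\in S_i\}\in\mathcal F$ for almost all $z\in U$. The picture is "convex" if every $S_i$ is convex, possibly empty.
4. Let $M$ be a finite set of "labels" and let $\mathcal A$ be a finite indexed family of nonempty subsets of $M$. Taking one variable for each $A\in\mathcal A$, let $\mathcal F(\mathcal A)$ consist of the subfamilies whose members have a common label, including the empty subfamily. Let $x(\mathcal A)$ be the point with coordinates $|A|/|M|$.

**Remark 2.** The set $\mathcal F(\mathcal A)$ is down-closed, and $x(\mathcal A)\in Conv(\mathcal F(\mathcal A))$: divide the canvas equally among the labels, and let $S_A$ be the union of the parts labelled by $A$. All our hard instances have this form, so their unrestricted pictures are trivial. The number of variables can be increased by adding coordinates that are always zero. Note also that if $\mathcal F$ is down-closed and $x$ has a convex picture, then so does every $x'$ with $0\le x'\le x$, as each set can be trimmed by a halfspace.

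**Lemma 3.** *Given a convex picture $\{S_A\}$ for $\mathcal F(\mathcal A)$, replace each $S_A$ by its interior. Then there is a Borel map $\varphi:U\to M$ such that*

$$z\in S_A\ \Longrightarrow\ \varphi(z)\in A. \tag{1}$$

**Proof.** Passing to interiors does not change volumes. The sets containing a given $z$ now have an open intersection, which has positive volume, so their indices have a common label. Let $\varphi(z)$ be the first such label in a fixed ordering of $M$. ■

We call $\varphi(z)$ the label of $z$, and $w_a=\xi(\varphi^{-1}(a))$ the "weight" of the label $a$. The weights sum to 1.

**Example 4.** Take a variable for each ordered pair $(a,b)$ of distinct elements of $\{1,\dots,m\}$, and forbid $(a,b)$ and $(b,c)$ to be chosen together. In dimension $O(\log m)$ there are unit vectors $v_1,\dots,v_m$ at pairwise angles at least $\pi/3$. The sets $S_{ab}=\{z:v_a\cdot z>0>v_b\cdot z\}$ each fill at least $1/6$ of the unit ball, so the point $(\frac16,\dots,\frac16)$ has a convex picture.

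On the line, open intervals of measure $\varepsilon$ can all be pierced by at most $1/\varepsilon$ points. Let $P_a$ consist of the piercing points that lie in some $S_{ab}$. A piercing point in $S_{ab}$ belongs to $P_a\setminus P_b$, so the sets $P_a$ are distinct and $\varepsilon\le1/\log m$. (This is the arc colouring argument of [6].) Extra dimensions therefore gain a factor $\Omega(\log m)$ here.

The upper bound combines grouping by size with the standard logarithmic rounding of fractional covers [10].

**Theorem 5.** *Let $n\ge2$, let $\mathcal F\subseteq\{0,1\}^n$ be down-closed, and let $\lambda=1+\lceil\log n\rceil(1+2\ln n)$. For every $x\in Conv(\mathcal F)$, the point $x/\lambda$ has a convex picture on every convex body, and in particular on $(0,1)$.*

**Proof.** Write $x$ as the mean of a distribution on $\mathcal F$. For $0\le j<\lceil\log n\rceil$, let $N_j=\{i:2^{-j-1}<x_i\le2^{-j}\}$. Each $i\in N_j$ is missed by $t_j=\lceil2^{j+1}\ln n\rceil$ independent samples with probability less than $1/n$. Hence some $t_j$ members of $\mathcal F$ cover $N_j$.

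Give each of these members its own slot of length $2^{-j}$, and draw each $i\in N_j$ as an interval of length $x_i$ in the slot of a member containing it. This uses length at most $1+2\ln n$ for each $j$. The remaining coordinates are at most $1/n$, and we draw them disjointly in one further unit of length. As $\mathcal F$ is down-closed, all patterns are allowed. Dividing by $\lambda$ gives a picture on $(0,1)$.

For a convex body $U$, take preimages under $z\mapsto\xi\{z':z_1'\le z_1\}$. This map carries $\xi$ to Lebesgue measure, and preimages of intervals are convex. ■

## 3. Midpoints in a labelled convex body

We will use four known facts about a convex body $K\subseteq R^d$.

(F1) (John; see [1].) After an affine map, $\mathbb B\subseteq K\subseteq d\,\mathbb B$, where $\mathbb B$ is the open unit ball.

(F2) ([11], Theorem 2.6.) If measurable sets $X,Y\subseteq K$ are at distance at least $t$, then
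$$\mathrm{vol}(K\setminus(X\cup Y))\ge\frac{t}{\mathrm{diam}\,K}\min\{\mathrm{vol}\,X,\mathrm{vol}\,Y\}.$$

(F3) (Brunn–Minkowski; see [1].) If $X,Y,N$ are measurable, $0<\theta<1$ and $N\supseteq(1-\theta)X+\theta Y$, then $\mathrm{vol}\,N\ge(\mathrm{vol}\,X)^{1-\theta}(\mathrm{vol}\,Y)^\theta$.

(F4) ([12], Lemma 5.5.) An affine function of a uniform point of $K$ that has variance 1 has a log-concave density, and this density is at most 1.

The next lemma says that when no label is large, a midpoint sometimes carries a label that neither endpoint has. The labelled regions may be arbitrary Borel sets. In spirit, isoperimetry is used here as in [8], to locate places where several labels interact.

**Lemma 6.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\varphi$ be a Borel map from a convex body $K\subseteq R^d$ to a finite set, with each label occupying at most $1/200$ of the volume. If $z,z'$ are independent uniform points of $K$, then*

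$$\Pr\left[\varphi\left(\tfrac{z+z'}2\right)\notin\{\varphi(z),\varphi(z')\}\right]\ge\varepsilon_0d^{-6}. \tag{2}$$

**Proof.** Place $K$ as in (F1), and set $K'=(1-\frac1{2d})K$ and $Q=\frac1{2d}\mathbb B$. Then $K'+Q\subseteq K$ and $\mathrm{vol}\,K'\ge\frac12\mathrm{vol}\,K$. Let $\mu$ be the uniform probability measure on $K'$. For $p\in K'$, let $h_p(a)$ be the fraction of $p+Q$ that has label $a$. Then

$$\int h_p(a)\,d\mu(p)\le\frac1{100},\qquad|h_p(a)-h_{p'}(a)|\le d^2|p-p'|. \tag{3}$$

The first bound holds because each translate $K'+u$, $u\in Q$, fills at least half of $K$. For the second, if $|v|<1/d$ then $Q\cap(Q+v)$ contains a translate of $(1-d|v|)Q$, and $(1-d|v|)^d\ge1-d^2|v|$. For larger $v$ the bound is trivial.

Call $(p,p')$ a "conflict" if $h_p(a)+h_{p'}(a)\le0.99$ for every label $a$. As $u$ ranges over $Q$, the points $p+u$ and $p'-u$ have a fixed midpoint. If $(p,p')$ is a conflict, then for at least $1/100$ of all $u$ neither point has the label of this midpoint. For each fixed $u$, the set $(K'+u)\times(K'-u)$ fills at least a quarter of $K\times K$. The left side of (2) is therefore at least $1/400$ times the $\mu\times\mu$ measure of the conflicts. It remains to show that this measure is $\Omega(d^{-6})$.

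Call $a$ "prominent" at $p$ if $h_p(a)>0.39$. At most two labels are prominent at any point, and by (3) each label is prominent on a set of measure at most $1/39$. Let $X=\{p:\max_ah_p(a)\le0.6\}$. If $p,p'\in X$ do not form a conflict, then any label witnessing this is prominent at both. Hence if $\mu(X)\ge\frac12$, the conflicts have measure at least $\frac12(\frac12-\frac2{39})$, and we are done.

Suppose then that $\mu(X)<\frac12$. The complement of $X$ is the disjoint union of the sets $\{p:h_p(a)>0.6\}$, each of measure at most $1/60$. Since $4(0.1+\frac1{60})<\frac12$, we can greedily choose disjoint groups of labels $\Gamma_1,\dots,\Gamma_4$ such that, writing $H_i(p)=\max_{a\in\Gamma_i}h_p(a)$, each set $X_i=\{H_i>0.6\}$ has measure at least $0.1$.

The set $\{H_i\le0.52\}$ contains $X_j$ for $j\ne i$, so it too has measure at least $0.1$. By (3) it is at distance at least $0.08d^{-2}$ from $X_i$. As $\mathrm{diam}\,K'\le2d$, (F2) shows that

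$$Y_i=\{0.52<H_i\le0.6\}\quad\text{has}\quad\mu(Y_i)\ge\beta:=0.004\,d^{-3}.$$

At a point of $Y_i$, one label, the "leader", belongs to $\Gamma_i$ and has a share in $(0.52,0.6]$. Every other label has a share below $0.48$. In particular $Y_i\subseteq X$.

Choose any points $p_i\in Y_i$, $i=1,\dots,4$. Suppose that a label $a$ witnesses that $(p_i,p_j)$ is not a conflict, where $i\neq j$. Then $a$ is prominent at both points, and it is the leader at one of them, since $0.48+0.48<0.99$. Say it is the leader at $p_i$. Then $a\in\Gamma_i$ is a prominent non-leader at $p_j$. Each $p_j$ has at most one prominent non-leader, and that label determines $i$. So at most four of the six pairs fail to be conflicts.

Averaging over the $p_i$, for some $i\ne j$ at least a third of $Y_i\times Y_j$ consists of conflicts. Their measure is at least $\beta^2/3$. ■

## 4. A tight bound in dimension up to $n^{1/20}$

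If each set were confined to the region of a single label, a picture would amount to the solution of a covering problem. We first give an instance for which that problem is expensive. We then lift the instance so that, by Lemma 6, the relevant convex sets each have a constant fraction of their volume in a single label.

For an integer $J\ge1$, define a set of "columns"
$$C=\{0,1\}^J\times(\mathbb F_2^J\setminus\{0\}),\qquad k=|C|\le4^J.$$
For each binary string $\sigma$ of length $j\in\{0,\dots,J\}$ and each nonzero $v\in\mathbb F_2^J$, let
$$I(\sigma,v)=\{(b,u)\in C: b\text{ begins with }\sigma,\ u\cdot v=1\}.$$
Then $|I(\sigma,v)|/k\ge2^{-j-1}$. Let $\mathcal I$ be the family of these sets, so that $|\mathcal I|\le2\cdot4^J$. It is a multiscale version of the usual integrality gap example for set cover ([14], Chapter 13).

**Lemma 7.** *If $W:C\to R_+$ satisfies $\max_{c\in I}W_c\ge|I|/k$ for all $I\in\mathcal I$, then $\sum_cW_c\ge J^2/4$.*

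**Proof.** Fix $\sigma$ of length $j$, and consider the columns $(b,u)$ with $b$ beginning with $\sigma$ and $W_{(b,u)}\ge2^{-j-1}$. No nonzero $v$ is orthogonal to all their vectors $u$, so there are at least $J$ of them. Thus at least $J2^j$ columns in all have $W_c\ge2^{-j-1}$. Each $W_c$ is at least the sum of $2^{-j-2}$ over those $j$ with $W_c\ge2^{-j-1}$. Hence $\sum_cW_c\ge\sum_{j=0}^JJ2^j2^{-j-2}\ge J^2/4$. ■

We are now ready for the main result.

**Theorem 8.** *There is an absolute constant $\kappa>0$ such that for every sufficiently large $n$ there are a down-closed $\mathcal F\subseteq\{0,1\}^n$ and a point $x\in Conv(\mathcal F)$ with the following property. If $\lambda\ge1$ and $x/\lambda$ has a convex picture on a canvas of dimension $d\le n^{1/20}$, then $\lambda\ge\kappa\log^2n$.*

**Proof.** Let $J=\lfloor(\log n)/500\rfloor$, and let $q$ be the largest power of 2 with $|\mathcal I|q^3\le n$. Then $k\le n^{0.004}$ and $q\ge n^{0.332}/3$. For large $n$ we may therefore identify the columns with distinct elements of $\mathbb F_q$.

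Take the label set $M=C\times\mathbb F_q$. Let $\mathcal A$ consist of the sets
$$A(I,f)=\{(c,f(c)):c\in I\},$$
where $I\in\mathcal I$ and $f$ is a polynomial over $\mathbb F_q$ of degree at most 2. There are at most $n$ of these. Let $\mathcal F=\mathcal F(\mathcal A)$ and $x=x(\mathcal A)$, padded as in Remark 2, so that $x_{A(I,f)}=|I|/(kq)$. For uniformly random $f$, any $r\le3$ distinct labels all lie on the graph of $f$ with probability at most $q^{-r}$.

Suppose that $x/\lambda$ has a convex picture in dimension $d\le n^{1/20}$. We may assume $\lambda\le J^2$, since otherwise there is nothing to prove. Take $\varphi$ as in Lemma 3. Call a pair $(z,z')\in U^2$ "bad" if

- both of its labels have weight at most $4/q$, and
- its midpoint lies in $U$ and has a label different from both.

Let $b(f)$ be the $\xi\times\xi$ measure of the bad pairs for which the labels of $z$, of $z'$ and of the midpoint all lie on the graph of $f$.

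A bad pair with $\varphi(z)\ne\varphi(z')$ involves three distinct labels, so it is counted with probability at most $q^{-3}$. A bad pair with $\varphi(z)=\varphi(z')$ is counted with probability at most $q^{-2}$, and such pairs have measure at most $\sum_{a:\,w_a\le4/q}w_a^2\le4/q$. Thus $\mathbb E\,b(f)\le5q^{-3}$. Also, the expected total weight of the labels on the graph of $f$ is at most $1/q$. By Markov's inequality we can fix $f$ with

$$b(f)\le20q^{-3},\qquad\sum_{c\in C}w_{(c,f(c))}\le\frac4q. \tag{4}$$

Let $I\in\mathcal I$ and $K=S_{A(I,f)}$. This is a convex body with $\xi(K)=|I|/(\lambda kq)\ge1/(\lambda kq)$. By (1) all its labels lie on the graph of $f$, and so by (4) they have weight at most $4/q$. Since $K$ contains the midpoint of any two of its points, every pair in $K\times K$ that satisfies the event in (2) is counted in $b(f)$. The probability of that event in $K$ is therefore at most

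$$\frac{b(f)}{\xi(K)^2}\le\frac{20\lambda^2k^2}{q}\le60J^4n^{-0.324}.$$

For large $n$ this is less than $\varepsilon_0n^{-0.3}\le\varepsilon_0d^{-6}$. By Lemma 6, some label occupies more than $1/200$ of $K$. That is,
$$\max_{c\in I}w_{(c,f(c))}\ge\frac{|I|}{200\lambda kq}.$$

This holds for every $I\in\mathcal I$, so Lemma 7 applies to $W_c=200\lambda q\,w_{(c,f(c))}$. Together with (4) it gives $J^2/4\le800\lambda$. ■

## 5. A bound in every dimension

The dimension enters the last proof only through Lemma 6. To avoid it, we will measure distance in a seminorm built from separating hyperplanes, in which the body has bounded average radius. The following lemma then replaces (F2). It rests on the known principle that very small subsets of a convex body expand rapidly (see [9]).

**Lemma 9.** *Let $\mu$ be the uniform probability measure on a convex body $K$ with centroid $z_0$, and let $\|\cdot\|$ be a seminorm with $\int\|z-z_0\|\,d\mu\le1$. Let $\{\Delta_a\}$ be finitely many real functions on $K$ such that, for all $a$ and all $z,z'\in K$,*
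$$|\Delta_a(z)-\Delta_a(z')|\le L\|z-z'\|,\qquad\sum_a\Delta_a(z)^2\le N.$$
*Let $\{Z_a\}$ be disjoint Borel subsets of $K$ of total measure at least $1/4$, with $\mu(Z_a)\le\rho$ and $\Delta_a\ge\delta$ on $Z_a$, where $0<\delta\le L$. Then, with $\theta=\delta/(32L)$,*
$$\rho^{-\theta}\le64N/\delta^2.$$

**Proof.** The set $K'=\{z\in K:\|z-z_0\|\le8\}$ has measure at least $7/8$, so the sets $Z_a'=Z_a\cap K'$ have total measure at least $1/8$. Every point of $(1-\theta)Z_a'+\theta K'$ lies in $K$ and is within $16\theta$ of a point of $Z_a'$. It therefore belongs to $V_a=\{z\in K:\Delta_a(z)\ge\delta/2\}$. By (F3),
$$\mu(V_a)\ge\mu(Z_a')^{1-\theta}\mu(K')^\theta\ge\tfrac12\rho^{-\theta}\mu(Z_a').$$
Hence $\sum_a\mu(V_a)\ge\rho^{-\theta}/16$. On the other hand, no point lies in more than $4N/\delta^2$ of the sets $V_a$. ■

**Theorem 10.** *For every sufficiently large $n$ there are a down-closed $\mathcal F\subseteq\{0,1\}^n$ and a point $x\in Conv(\mathcal F)$ such that, for $1\le\lambda\le(\log n)^{1/60}$, the point $x/\lambda$ has no convex picture on any canvas of any dimension.*

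**Proof.** Let $q$ be the largest power of 8 with $q^{19}\le\log n$, and set
$$\lambda=q^{1/3},\quad T=16\lambda,\quad s=4q^9+3,\quad R=q^s,\quad D=2sT+2.$$
All estimates below assume that $n$, and hence $q$, is large. Let $M=\mathbb F_q^D$, and let $\mathcal A$ be the family of all nonempty affine subspaces of $M$. As $D=O(q^{28/3})$, we have $\log|\mathcal A|\le D(D+1)\log q\le q^{19}\le\log n$. Take $\mathcal F=\mathcal F(\mathcal A)$ and $x=x(\mathcal A)$, padded to $n$ variables.

Since $\lambda\ge\frac12(\log n)^{1/57}\ge(\log n)^{1/60}$, by Remark 2 it is enough to rule out a convex picture of $x/\lambda$ for this value of $\lambda$. Suppose there is one. Take $\varphi$ as in Lemma 3, and put $S_\emptyset=\emptyset$.

*Step 1: a subspace on which most of the weight is carried by light labels.* The intervals $(R^{-2i-1},R^{-2i+1}]$, $i=1,\dots,T$, are disjoint. So for some $i$, the labels whose weights lie in the $i$th interval have total weight at most $1/T$. Put $p=R^{-2i}$, and call a label "light" if its weight is at most $p/R$.

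A uniformly random affine subspace $E$ of codimension $2si$ contains each label with probability $p$. Fewer than $1/(pR)$ labels have weight above $pR$, so $E$ contains one of them with probability at most $1/R$. Applying Markov's inequality twice, we can fix such an $E$ with

$$\sum_{a\in E}w_a\le4p,\qquad\sum_{a\in E,\ a\text{ not light}}w_a\le\frac{4p}T=\frac p{4\lambda}. \tag{5}$$

*Step 2: a convex body half filled by light labels.* Let $\omega=(g,h)$ be a pair of independent uniformly random affine functions $E\to\mathbb F_q$, and let $A=\{a\in E:g(a)=h(a)=0\}$. The events $\{a\in A\}$, $a\in E$, have probability $q^{-2}$ and are pairwise independent. In particular $\mathbb E\,\xi(S_A)=p/(\lambda q^2)$.

Define $\gamma(z)=q^2\Pr[z\in S_A]$, so that $\int\gamma\,d\xi=p/\lambda$. By (1), $\gamma(z)=0$ unless $\varphi(z)\in E$, and in that case
$$\gamma(z)=\Pr[z\in S_A\mid\varphi(z)\in A]\le1.$$
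Put $\gamma_0=1/(16\lambda)$, and let $Z$ be the set of points that have a light label and satisfy $\gamma(z)\ge\gamma_0$. By (5),
$$\int_Z\gamma\,d\xi\ge\frac p\lambda-4p\gamma_0-\frac p{4\lambda}=\frac p{2\lambda}.$$
In other words $\mathbb E\,\xi(S_A\cap Z)\ge\frac12\mathbb E\,\xi(S_A)$. So some nonempty value $A_0$ of $A$ has $\xi(S_{A_0}\cap Z)\ge\frac12\xi(S_{A_0})$.

Let $K=S_{A_0}$, with uniform probability measure $\mu$ and centroid $z_0$. As $A_0$ has codimension at most 2 in $E$, we have $\xi(K)\ge p/(\lambda q^2)$. Therefore $\mu(Z)\ge\frac12$, and each light label has $\mu$-measure at most
$$\rho:=q^3/R=q^{-4q^9}.$$

*Step 3: Lipschitz functions that detect labels.* Given $\omega$, choose $(\sigma,\tau)$ uniformly from $\mathbb F_q^2\setminus\{0\}$ and an independent uniform affine function $h'$ on $E$. Let
$$B=\{a\in E:\sigma g(a)+\tau h(a)=1,\ h'(a)=0\}.$$
Then $A\cap B=\emptyset$, so $S_A$ and $S_B$ are disjoint by (1). Fix a nonconstant affine function $\ell_{AB}$ on $R^d$ with $\ell_{AB}\le0$ on $S_A$ and $\ell_{AB}\ge0$ on $S_B$, scaled to have variance 1 under $\mu$. Define
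$$\psi_\omega(z)=\max\Big\{0,\ 1-q^6\,\mathbb E\big[\max\{0,\ell_{AB}(z)\}\,\big|\,\omega\big]\Big\},$$
and for $a\in E$,
$$\Delta_a(z)=\mathbb E[\psi_\omega(z)\mid a\in A]-\mathbb E[\psi_\omega(z)\mid a\notin A].$$
Note that $0\le\psi_\omega\le1$, and that $\psi_\omega=1$ on $S_A$.

By (F4), each slab $\{0\le\ell_{AB}\le q^{-3}\}$ has $\mu$-measure at most $q^{-3}$. Hence, by Markov's inequality, the set $Z^*$ of points $z\in Z\cap K$ satisfying

$$\Pr[0\le\ell_{AB}(z)\le q^{-3}]\le4q^{-3} \tag{6}$$

has $\mu(Z^*)\ge\frac14$. We claim that

$$\Delta_a(z)\ge\gamma_0/2\quad\text{whenever }z\in Z^*\text{ and }a=\varphi(z). \tag{7}$$

Fix such $z$ and $a$. For an affine function $g'$ that vanishes at $a$, let
$$Y(g')=\Pr\big[z\in S_{\{g'=h'=0\}}\,\big|\,h'(a)=0\big].$$
For uniformly random such $g'$, the variable $Y(g')\in[0,1]$ has mean $\gamma(z)$.

Now condition on a nonzero value of $(g(a),h(a))$. The point $z$ can lie in $S_B$ only if $\sigma g(a)+\tau h(a)=1$ and $h'(a)=0$. The first equation has $q$ solutions $(\sigma,\tau)$, and any two of them are linearly independent. The $q$ corresponding functions $g'=\sigma g+\tau h-1$ are therefore pairwise independent, and each is uniform among the affine functions vanishing at $a$. If $\bar Y$ denotes the average of $Y$ over these functions, then
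$$\Pr[z\in S_B\mid\omega]=\frac{\bar Y}{q^2-1},\qquad\mathbb E\,\bar Y=\gamma(z),\qquad\mathrm{Var}\,\bar Y\le\frac{\gamma(z)}q.$$
By Chebyshev's inequality, conditionally on $a\notin A$ we have

$$\Pr[z\in S_B\mid\omega]\ge\frac{\gamma_0}{2q^2} \tag{8}$$

except with probability at most $4/(q\gamma_0)$. By (6), Markov's inequality and $\Pr[a\notin A]\ge\frac12$, conditionally on $a\notin A$ we also have

$$\Pr[0\le\ell_{AB}(z)\le q^{-3}\mid\omega]\le\frac{\gamma_0}{4q^2} \tag{9}$$

except with probability at most $32/(q\gamma_0)$.

Suppose that (8) and (9) both hold. Since $\ell_{AB}\ge0$ on $S_B$, we get $\ell_{AB}(z)>q^{-3}$ with probability at least $\gamma_0/(4q^2)$ given $\omega$. As $\gamma_0/(4q^5)\ge q^{-6}$, this forces $\psi_\omega(z)=0$. Thus
$$\mathbb E[\psi_\omega(z)\mid a\notin A]\le\frac{36}{q\gamma_0}\le\frac{\gamma_0}2,\qquad\text{while}\qquad\mathbb E[\psi_\omega(z)\mid a\in A]\ge\gamma(z)\ge\gamma_0.$$
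This proves (7).

*Step 4: the contradiction.* Define a seminorm by $\|z-z'\|=\mathbb E|\ell_{AB}(z)-\ell_{AB}(z')|$. Each $\ell_{AB}$ has variance 1, so $\int\|z-z_0\|\,d\mu\le1$. Write $t=q^{-2}$. Then
$$\Delta_a(z)=\mathbb E[\psi_\omega(z)\chi_a],\qquad\text{where }\chi_a=\frac{\mathbf 1[a\in A]-t}{t(1-t)}.$$
Since $|\chi_a|\le q^2$ and $\mathbb E|\psi_\omega(z)-\psi_\omega(z')|\le q^6\|z-z'\|$, we have
$$|\Delta_a(z)-\Delta_a(z')|\le q^8\|z-z'\|.$$
By pairwise independence the $\chi_a$ are orthogonal, with mean 0 and variance $1/(t(1-t))$. Bessel's inequality therefore gives
$$\sum_{a\in E}\Delta_a(z)^2\le\frac{\mathrm{Var}\,\psi_\omega(z)}{t(1-t)}\le q^2.$$

Apply Lemma 9 to the sets $Z_a=Z^*\cap\varphi^{-1}(a)$, with $L=q^8$, $N=q^2$ and $\delta=\gamma_0/2=q^{-1/3}/32$. Then $\theta\ge q^{-9}$, and so
$$q^4\le\rho^{-\theta}\le2^{16}q^{8/3},$$
which is false for large $q$. ■

**Remark 11.** With unrestricted dimension, Theorems 5 and 10 place the worst-case factor between $(\log n)^{1/60}$ and $O(\log^2n)$. If Lemma 6 holds with a lower bound independent of $d$, then the proof of Theorem 8 gives $\Theta(\log^2n)$ in all dimensions. We have not been able to decide whether it does.
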